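# Convergence and Non-Convergence to Global Optima for Genetic Programming Systems with Standard Operators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work asks whether genetic programming without a size limit finds a global optimum when it uses ordinary subtree mutation and subtree crossover at uniformly chosen nodes. Random subtrees have full support and finite mean size, so mutation can produce any program in one step. We show that this is not enough, even with elitism. Consider programs over two unary function symbols, any even population size $s\ge4$, and any constant operator rates in $(0,1)$. For every $\varepsilon>0$ we construct a problem with a finite value domain and three fitness values on which an elitist system never produces the optimum, with probability at least $1-\varepsilon$. The cause is bloat on a plateau of constant fitness. Conversely, on each fixed problem with a finite value domain, a sufficiently small crossover rate gives finite expected optimization time.

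For non-elitist, dynamically scaled systems over any finite alphabet we locate the threshold for annealing crossover. Let the mutation rate be $t^{-a}$ with $1/s<a<1$, let the crossover rate be $\kappa t^{-b}$ with $b>2/s$, and let selection sharpen sufficiently fast. The system converges for every fitness function with a maximum if $b>1$, and fails for some such function if $b<1$. For $b=1$ and unary function symbols, the two regimes are separated by the line $a+s\kappa(2\log2-5/4)=1$.

**Categories and Subject Descriptors:** I.2.2 [Automatic Programming]: program synthesis.

**General Terms:** Algorithms, Theory

**Keywords:** Genetic programming, convergence to global optima, bloat, subtree crossover.

## 1. INTRODUCTION

**1.1. Convergence and bloat.** On a finite search space, an evolutionary algorithm finds a global optimum with probability one if it keeps its best creature (individual) and its mutation can turn any creature into any other [12]. The argument extends to general spaces when the probability of mutating into the optimal set is bounded away from zero [13]. Genetic programming [6] has no such bound. Its standard mutation can produce every program, but in general it must act at the root to do so, and in a tree of size $n$ it chooses the root with probability $1/n$.

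Schmitt and Droste [15] extended the convergence theory of scaled genetic algorithms [14] to genetic programming. They recover the missing bound by modifying mutation: with a fixed probability $\mu_o>0$, it discards the whole creature and draws a new one. These restarts supply both ergodicity and the control of bloat. We study the case $\mu_o=0$, which is the standard operator, in the following two systems:

```
ScaledSystem() := (
  p = randomPopulation(s);
  for (t=1; ; t++) {
    p = select(t,p);          (* cf. section 3.2 *)
    p = mix(χ_t,μ_t,p);       (* cf. section 3.1 *)
  };
);
ElitistSystem() := (
  p = randomPopulation(s);
  for (t=1; ; t++) { p = drawFromFittest(p, mix(χ,μ,p)); };
);
```

Three observations guide the analysis.

**1.1.1.** Mutation adds a bounded expected number of nodes. On its own it causes at most linear growth, so it keeps hitting the root because the harmonic series diverges.

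**1.1.2.** Crossover can nearly double a creature. If the sizes $n_t$ grow so fast that $\sum1/n_t<\infty$, then the root is eventually frozen.

**1.1.3.** Crossover conserves the total size of a pair, so such growth requires selection. A fitness function that keeps rewarding size can provide it. With finitely many fitness values, however, an elitist system ends on a plateau, and it is much less clear that fast growth can persist there.

The closest rigorous result known to us is due to Kötzing, Lagodzinski, Lengler and Melnichenko [5], who prove that bloat stalls the (1+1) GP on 2/3-SuperMajority. In their setting mutation makes one local edit, there is no crossover, and the fitness rewards additional leaves indefinitely and has no maximum. See [1] for bounds on bloat in mutation-only systems and [9] for a survey.

Convergence of the top of the tree has been observed experimentally [10], and the asymmetry between accepted insertions and deletions is a known explanation of bloat [16]. Langdon [7] observed that bloat on a Boolean problem ends once fitness has converged, and Langdon and Banzhaf [8] ask whether bloat always stifles itself in this way in continuous domains. Length distributions of linear programs under the operators used here are studied in [11].

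**1.2. Outline of new results and proofs.** Sections 2 and 3 fix the model and collect elementary estimates.

Section 4 treats the scaled system. Let $X_t$ be the expected number of crossovers up to time $t$. Provided that the system eventually retains its best creature, convergence is governed by the series $\sum_t\mu_t\exp(-\gamma X_t)$ (Theorems 4.1.1 and 4.2.1). This has the form of Hajek's criterion for simulated annealing [3], with accumulated crossover in the role of inverse temperature. For unary function symbols the critical exponent is exactly $\gamma=4\log2-5/2$. For other alphabets we bound it between two positive constants. Section 4.4 shows that, without restarts, rates of the kind used in [15] fail on a one-variable regression problem.

Section 5 contains the main result, Theorem 5.1.1: the elitist system can fail on a problem with finitely many program behaviors. A finite-state fitness function cannot compare the lengths of large programs, so it cannot reward growth directly. Instead, we design a plateau on which the accepted crossovers almost always occur in a prescribed order. They build many segments with random lengths, so that most of the material comes to lie in a few very long segments. A uniformly chosen crossover point then finds such a segment and uses it to lengthen the top of the program. The gain per round can be made arbitrarily large while the losses stay bounded in distribution.

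## 2. NOTATION AND PRELIMINARIES

**2.1. Creatures and populations.** The alphabet consists of finite non-empty sets of function symbols and terminal symbols. Let $k\ge1$ be the least arity of a function symbol. The alphabet is *unary* if all function symbols have arity one. Let $\mathcal C$ be the set of all S-expressions, and let $|c|$ be the number of nodes of $c\in\mathcal C$.

Fix a strictly positive probability distribution $\nu$ on $\mathcal C$ with finite mean size $\bar m$. A population is an $s$-tuple of creatures, where $s\ge4$ is even. It is *uniform* if all its members are equal. The initial population $p(0)$ consists of independent samples from $\nu$. A fitness function is a map $\Phi:\mathcal C\to\mathbb R$ that attains its maximum.

Logarithms are natural. The letters $U,U'$ denote independent uniform variables on $[0,1]$, and $\mathcal F_t$ denotes the history up to time $t$.

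**2.2. Sums of adapted variables.** We use the following standard form of the conditional Borel–Cantelli lemma, *cf.* [2].

**2.2.1. Lemma.** Let $Z_t\ge0$ be adapted, $A_t=\sum_{\tau\le t}Z_\tau$, and $B_t=\sum_{\tau\le t}E[Z_\tau|\mathcal F_{\tau-1}]$. Then almost surely:

1. $B_\infty<\infty$ implies $A_\infty<\infty$.
2. If all $Z_t\le1$, then $(1-\varepsilon)B_t-O(1)\le A_t\le(1+\varepsilon)B_t+O(1)$ for every $\varepsilon>0$.

PROOF: For (1), stop before $B_t$ exceeds a given constant. For (2), note that $\exp(uA_t-(e^u-1)B_t)$ is a non-negative supermartingale for every real $u$, and hence is almost surely bounded. Q.E.D.

## 3. THE GENETIC OPERATORS

**3.1. Mixing.** First, each pair of spots $(2\sigma-1,2\sigma)$ undergoes crossover with probability $\chi$: a uniform node is chosen in each of the two creatures, and the subtrees at these nodes are exchanged. Then each spot undergoes mutation with probability $\mu$: the subtree at a uniform node is replaced by a sample from $\nu$. All choices are independent. The resulting creatures are the *offspring*.

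**3.1.1. Lemma.** Let $0<\beta<1$, and mix a population of least size $\ell$. Then:

1. Conditionally on which operators are applied, each offspring $c'$ satisfies $E|c'|^{-\beta}\le(1-\beta)^{-2}\ell^{-\beta}$.
2. Some operator acts at a root with probability at most $s(\mu+\chi)\ell^{-\beta}/(1-\beta)$.

PROOF: Replacing the subtree at the $i$-th node in preorder leaves at least $i$ nodes. Moreover, $n^{-1}\sum_{i\le n}i^{-\beta}\le n^{-\beta}/(1-\beta)$. Applying this twice gives (1). Applying it once, together with $1/n\le n^{-\beta}$, gives (2). Q.E.D.

If two creatures of size $n$ over a unary alphabet are crossed at nodes $i$ and $j$, then the larger child has size $n+|i-j|$. Set $\phi(u)=(1-u)\log(1+u)$ and $\gamma_0=2\int_0^1\phi=4\log2-5/2$. Then

$$E\log\Big(1+\frac{|i-j|}n\Big)=\frac2n\sum_{d=1}^{n-1}\phi(d/n)\le\gamma_0,\tag{1}$$

and the left side tends to $\gamma_0$ as $n\to\infty$. The inequality holds because $\phi$ is concave and vanishes at $0$ and $1$.

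**3.2. Selection.** In generation $t$, the *scaled system* draws $s$ members of $p(t-1)$ independently from a common distribution. It then mixes them with rates $\chi_t,\mu_t$ to obtain $p(t)$. We assume only that a draw fails to be a fittest member with probability at most $\delta_t$.

For tournaments of size $g(t)$ one may take $\delta_t=(1-1/s)^{g(t)}$. For selection proportional to $\mathrm{rank}^{g(t)}$, which is among the rules of [15, Sec. 3.5], one may take $\delta_t=s(1-1/s)^{g(t)}$. Set

$$\psi_t=\big(\chi_t+(\mu_t+\delta_t)^2\big)^{s/2},\qquad X_t=\frac s2\sum_{\tau\le t}\chi_\tau.\tag{2}$$

**3.2.1. Lemma.** Given $\mathcal F_{t-1}$, the population $p(t)$ contains a fittest member of $p(t-1)$ except with probability $\psi_t$.

PROOF: Call a pair *spoiled* if it is crossed, or if each of its two spots is mutated or holds a non-fittest draw. Pairs are spoiled independently, and a pair that is not spoiled passes on a fittest member. Q.E.D.

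The *elitist system* has constant rates $\mu,\chi\in(0,1)$. It mixes $p(t-1)$, and forms $p(t)$ by $s$ independent uniform draws from the fittest of the $2s$ parents and offspring. Any prescribed one of these fittest creatures *takes over*, that is, fills all of $p(t)$, with probability at least $(2s)^{-s}$.

## 4. CONVERGENCE TO GLOBAL OPTIMA UNDER SCALING

Set $\gamma^-=\gamma_0/k^2$. Set $\gamma^+=\gamma_0$ for a unary alphabet and $\gamma^+=\log2$ otherwise.

**4.1. Fast annealing of crossover.**

**4.1.1. Theorem.** Suppose that $\sum\psi_t<\infty$, and that $\sum\mu_t\exp(-\gamma X_t)=\infty$ for some $\gamma>\gamma^+$. Then for every fitness function, almost surely $p(t)$ contains an optimum for all large $t$. Moreover, the probability that $p(t)$ is uniform and optimal tends to $1$.

PROOF: The first hypothesis gives $\mu_t,\chi_t\to0$. In any generation, all $s$ draws coincide with probability at least $s^{1-s}$. Hence for every $J$,

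$$P\big(p(t)\text{ is not uniform}\mid\mathcal F_{t-J}\big)\le(1-s^{1-s})^J+o(1).\tag{3}$$

Let $n_t$ be the largest size in $p(t)$. Let $n_t'$ be the largest size after crossover in generation $t$, and put $\xi_t=\max(0,\log(n_t'/n_{t-1}))\le\log2$. Let $a_t$ be the total size of the subtrees inserted by mutation. Then

$$\log n_t\le\log n_{t-1}+\xi_t+a_t/n_{t-1}.\tag{4}$$

We claim that $\sum_{\tau\le t}\xi_\tau\le\gamma X_t+O(1)$ almost surely. In general $E[\xi_t|\mathcal F_{t-1}]\le\frac s2\chi_t\log2$, and Lemma 2.2.1.2 applies. For a unary alphabet, fix $\gamma'\in(\gamma_0,\gamma)$. Lines (1) and (3) give $E[\xi_t|\mathcal F_{t-J-1}]\le\frac s2\chi_t\gamma'$ for a suitable $J$ and all large $t$. Now apply Lemma 2.2.1.2 to each residue class of $t$ modulo $J+1$. This proves the claim.

Consider the event $\sum\mu_t/n_{t-1}<\infty$. Since $E[a_t|\mathcal F_{t-1}]=s\bar m\mu_t$, Lemma 2.2.1.1 gives $\sum a_t/n_{t-1}<\infty$ on this event. Line (4) then gives $n_t=O(\exp(\gamma X_t))$, and the second hypothesis yields $\sum\mu_t/n_{t-1}=\infty$. So the event has probability zero.

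Mutation creates a fixed optimum $c^*$ in generation $t$ with conditional probability at least $\mu_t\nu(c^*)/(2n_{t-1})$. By Lemma 2.2.1.2 this happens infinitely often. By Lemma 3.2.1, optima are lost only finitely often. Line (3) gives the last statement. Q.E.D.

**4.2. Slow annealing of crossover.** A *comb* is a creature whose inner nodes all have arity $k$, and in which every child other than a last child is a leaf. Its *spine* is the path from the root through last children, and its *length* is the number of spine nodes. At least a fraction $1/k$ of its nodes lie on the spine.

Fix a terminal $\mathtt e$. Define $\Phi_0(\mathtt e)=4$, $\Phi_0(c)=3-1/n$ for every other comb $c$ of length $n$, and $\Phi_0=1$ elsewhere.

**4.2.1. Theorem.** Suppose that $\sum\psi_t<\infty$, and that $\sum\mu_t\exp(-\gamma X_t)<\infty$ for some $\gamma\in[0,\gamma^-)$. Then for $\Phi_0$, with positive probability no $p(t)$ contains the optimum.

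PROOF: Each operator leaves a uniform population unchanged with positive probability. We may therefore start at a large time $T$ with copies of a comb of large length $K$. Choose $\gamma_1\in(\gamma,\gamma^-)$ and $\beta\in(0,1)$ with $\beta\gamma_1>\gamma$. Let $n_t$ now denote the greatest comb length in $p(t)$, and put $Y_t=X_t-X_T$.

With probability $(1-o(1))\frac s2\chi_t$, all draws are fittest, exactly one pair is crossed, and nothing is mutated. Both crossover nodes then lie on the spines with probability at least $1/k^2$. We use the limit in line (1) and the inequality $1-e^{-\alpha u}\ge2^{-\alpha}\alpha u$ for $0\le u\le\log2$. For small $\alpha>0$ and large $T,K$, they show that

$$n_t^{-\alpha}\exp(\alpha\gamma_1Y_t)$$

is a supermartingale if it is set to $0$ once $n_t$ decreases or $\mathtt e$ appears.

Put $b_t=4^{-1/\alpha}K\exp(\gamma_1Y_t)$. Let $G_t$ be the event that up to time $t$ the creature $\mathtt e$ has not appeared, $n_\tau$ has not decreased, and $n_\tau\ge b_\tau$. The last condition is the first to fail with probability at most $1/4$, by the maximal inequality. The second is the first to fail with probability at most $\sum_{t>T}\psi_t\le1/4$.

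For the first condition, let $m_t$ be the least size drawn in generation $t$, and put $w_t=E[m_t^{-\beta};G_{t-1}]$. Lemma 3.1.1.1 gives

$$w_{t+1}\le b_t^{-\beta}+s^2(1-\beta)^{-2}\delta_{t+1}w_t.$$

For large $T$, induction yields $w_{t+1}\le2b_t^{-\beta}$. Creating $\mathtt e$ requires an operation at a root. By Lemma 3.1.1.2, the first condition is the first to fail with probability at most

$$2s(1-\beta)^{-1}\sum_{t>T}(\mu_t+\chi_t)\,b_{t-1}^{-\beta}.$$

The terms with $\mu_t$ are summable by hypothesis, and those with $\chi_t$ by comparison with an integral. The sum is proportional to $K^{-\beta}$, so it is below $1/4$ for large $K$. Q.E.D.

**4.3. The threshold.** Power laws in the two theorems give the following.

**4.3.1. Corollary.** Let $\mu_t=t^{-a}$ with $1/s<a<1$, let $\chi_t=\min(1,\kappa t^{-b})$ with $\kappa>0$ and $b>2/s$, and let $\sum\delta_t^s<\infty$.

1. The system converges for every fitness function if $b>1$, or if $b=1$ and $a+s\kappa\gamma^+/2<1$.
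2. It fails on $\Phi_0$ with positive probability if $b<1$, or if $b=1$ and $a+s\kappa\gamma^-/2>1$.

For unary alphabets, $\gamma^+/2=\gamma^-/2=2\log2-5/4$.

**4.4. The rates of Schmitt and Droste.** The rates in [15] do not satisfy $\sum\psi_t<\infty$, so they need a separate argument.

**4.4.1. Proposition.** Let the alphabet be unary and $\mu_t,\chi_t,\delta_t\to0$. Suppose that $\chi_t\ge t^{-b}$ and $\psi_t\le At^{-b'}$, where $0<b<\min(1,b')$. Then for $\Phi_0$, with positive probability no $p(t)$ contains the optimum.

PROOF: Start at a large time $T$ with copies of a creature of size $K$. Let $n_t$ and $\ell_t$ be the largest and least sizes in $p(t)$, and stop when $\ell_t=1$. Until then the fittest members are the largest. Crossover multiplies $n_t$ by at least $4/3$ with probability at least a constant times $\chi_t$. Lemma 3.1.1.1 and the proof of Lemma 3.2.1 give, for some $\zeta>0$ and large $t$,

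$$E[n_t^{-1/2}|\mathcal F_{t-1}]\le(1-2\zeta\chi_t)n_{t-1}^{-1/2}+4\psi_t\ell_{t-1}^{-1/2},$$

$$E[\ell_t^{-1/2}|\mathcal F_{t-1}]\le4s\big(n_{t-1}^{-1/2}+s\delta_t\ell_{t-1}^{-1/2}\big).$$

Thus $V_t=n_t^{-1/2}+8At^{-b'}\ell_t^{-1/2}$ satisfies $E[V_t|\mathcal F_{t-1}]\le(1-\zeta\chi_t)V_{t-1}$ for $t>T$. By Markov's inequality, we stop at time $t$ with probability at most

$$V_T(8A)^{-1}t^{b'}\exp\Big(-\zeta\sum_{T<\tau\le t}\chi_\tau\Big).$$

These bounds are summable, and their sum tends to $0$ as $K\to\infty$. Q.E.D.

The hypotheses hold for the rates $\mu_t=t^{-1/s}$, $\chi_t=\mu_t^{1/m}$, $g(t)=B\log t$ of [15], updated in every generation, with $m\ge2$ and rank-based selection. Indeed, the condition on $B$ in [15, Sec. 4.3] gives $\delta_t^s=O(t^{-1/2})$.

**4.4.2. Remark.** Take squaring as the only function symbol and $x$ as the only terminal. Fit $y=x$ by least squares on finitely many inputs in $(-1,0)$. The program $x$ has error zero, and the error of all other programs decreases strictly with their size. This problem ranks the creatures exactly as $\Phi_0$ does, so all negative results above apply to it.

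## 5. ELITIST SYSTEMS ON FINITE PROBLEMS

**5.1. The results.** A *finite problem* interprets the symbols as constants and operations on a finite set, and the fitness of a creature depends only on its value.

**5.1.1. Theorem.** Let the alphabet consist of unary symbols $\mathtt a,\mathtt b$ and a terminal $\mathtt e$. For all $s,\nu$ as in section 2.1, all $\mu,\chi\in(0,1)$ and every $\varepsilon>0$, there is a finite problem with three fitness values on which the elitist system never produces the optimum, with probability at least $1-\varepsilon$. On this event, almost surely the fitness is eventually constant and the least size $\ell_t$ in $p(t)$ satisfies $\sum1/\ell_t<\infty$.

The problem has to depend on the rates, as the next result shows.

**5.1.2. Theorem.** For every alphabet, every finite problem and all $s,\nu,\mu$, there is $\chi_0>0$ such that the elitist system with $\chi\le\chi_0$ finds an optimum in finite expected time from every initial population.

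PROOF: After one generation, all members have equal fitness. Let $n$ be the largest size in the population. Let $d$ be the maximum, over the members, of the mean size of the subtree at a uniform node. In one generation, the expected positive part of the change of $n$ is at most $s\chi d+s\bar m$.

Fix a representative of each attainable value, and let $m_0$ bound their sizes. Consider the following event. The only operation is a mutation of the member attaining $d$, this mutation inserts the representative of the removed subtree's value, and the result takes over. For $\chi\le1/2$ and each choice of node, its conditional probability is at least some $\zeta>0$ independent of $\chi$. So the expected change of $n$ is at most

$$(s\chi-\zeta)d+s\bar m+\zeta m_0.$$

Take $\chi_0=\min(1/2,\zeta/(2s))$. The mean subtree size is one plus the mean depth, so $d\to\infty$ as $n\to\infty$. The drift of $n$ is therefore at most $-1$ outside a finite set of populations. Inside this set the drift is bounded, and mutation creates an optimum with probability bounded below. Adding a large constant to $n$ until an optimum appears gives a non-negative potential with drift at most $-1$. Q.E.D.

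The rest of this section proves Theorem 5.1.1. The letter $C$ denotes positive constants that depend only on $s,\nu,\mu,\chi$ and may change from line to line.

**5.2. The plateau.** Creatures are now words over $\{\mathtt a,\mathtt b\}$, read from the root, and $\mathtt e$ is the empty word. An operator cuts a word, keeps the prefix, and appends a new suffix. A *block* is a maximal alternating factor. The first block is the *head*, and $h(w)$ is its length, with $h(\mathtt e)=0$. A junction is *smooth* if the two letters that meet are different.

The construction has integer parameters $D\ge2$ and $N$. With $M=2^D$, it also has real parameters $1=\theta_1=\theta_2\le\theta_3\le\dots\le\theta_M$. Choose distinct odd primes $q_1,\dots,q_M$ with $q_j\sim N/\theta_j$ as $N\to\infty$, and put $q=q_1$. List the dyadic numbers level by level:

$$\lambda_0,\lambda_1,\lambda_2,\dots,\lambda_M=0,\ 1,\ \tfrac12,\ \tfrac14,\ \tfrac34,\ \tfrac18,\ \dots,\ 1-2^{-D}.$$

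For $j\ge2$, let $j^-$ and $j^+$ be the indices of the left and right neighbors of $\lambda_j$ among $\lambda_0,\dots,\lambda_{j-1}$.

In a word with $r+1$ blocks, $1\le r\le M$, number the blocks $0,\dots,r$ so that their left-to-right order is that of $\lambda_0,\dots,\lambda_r$. Thus block $0$ is the head and block $1$ is the last block. Let $y_j$ be the length of block $j$. The word is of *stage $r$* if all $y_j\ge N^2$ and

$$y_0+y_1+\dots+y_j\equiv0\pmod{q_j}\qquad\text{for }1\le j\le r.\tag{5}$$

A non-empty word is *free* if $q$ divides its head length. Let $L$ consist of all free words and all words of stages $1,\dots,M$. Membership depends only on a bounded number of block lengths, each taken modulo $q_1\cdots q_M$ and capped at $N^2$. Hence $L$ is a regular language.

Until section 5.7, the fitness is $2$ on $L$ and $1$ elsewhere. A population in $L$ then stays in $L$. Let $Z$ be the infinite set of words with $h\le1$. It is disjoint from $L$. A *hit* is a generation with an offspring in $Z$. An offspring is *notable* if an operator acted on its spot and it lies in $L\cup Z$.

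Let $H_t$ be the least head length in $p(t)$, except that $H_t=1$ if generation $t$ is a hit. A *reset* is a generation in which $H$ decreases and the population becomes uniform with a one-block word.

**5.3. Losses and resets.** If an operator acts on a spot with parent $w$, write the offspring as $w_{\le i}z$, where $i$ is the number of letters of $w$ that precede all cuts. We call $i$ the *first cut*.

**5.3.1. Lemma.** Let the population have least size $\ell$. For each spot there is a probability distribution $\pi$ on words such that each pair $(i,z)$ occurs with probability at most $7\pi(z)/\ell$.

PROOF: If only one operator acts, then $i$ is uniform and independent of $z$. This contributes two terms of the form $\pi'(z)/\ell$.

Suppose that crossover gives $w_{\le j}v$, of size $j+|v|$, and that mutation follows. If mutation cuts before position $j$, then $z$ is a sample from $\nu$, and each value of $i$ has probability at most

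$$E\frac1{j+|v|}\le E\big((j+1)|v|\big)^{-1/2}\le\frac4\ell.\tag{6}$$

Otherwise $i=j$, and each cut in $v$ has conditional probability at most $1/|v|$. This contributes one more term of the form $\pi'(z)/\ell$. Q.E.D.

**5.3.2. Lemma.** Let the population lie in $L$, with least size $\ell$ and least head length $H$. Let $H'$ be the next value of $H$.

1. If the parent in a spot has head length at least $y\ge1$, then its offspring is notable with first cut $i\le y$ with probability at most $C(y/q+1)/\ell$.
2. $P(H'\le y)\le C(y/q+1)/\ell$ for $1\le y<H$.
3. If $H\ge2q$, then a reset has probability at least $H/(Cq\ell)$.

PROOF: Fix $z$ and the parity of $i$, where $1\le i\le y$. The head length $h$ of the offspring is then $i$ plus a constant, and its other blocks do not depend on $i$. Membership in $L$ requires $q\mid h$ or $q\mid h+y_1$, which confines $i$ to two residue classes modulo $q$. Membership in $Z$ requires $i\le1$. Lemma 5.3.1 now gives (1).

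An offspring with head length at most $y<H$ has $i\le y$, so (2) follows. For (3), let the only operation be a mutation that truncates a shortest member at a positive multiple of $q$ below $H$, and let the result take over. Q.E.D.

**5.4. A random cascade.** Given $\eta_0,\eta_1\in[1/2,1]$, define

$$\eta_j=U_j\eta_{j^-}+U_j'\eta_{j^+},\qquad2\le j\le M,\tag{7}$$

with independent uniform variables $U_j,U_j'$. The next proof uses the second-moment and fractional-moment methods familiar from multiplicative cascades [4].

**5.4.1. Lemma.** For every $R\ge1$ there is $D$ such that, for all $\eta_0,\eta_1\in[1/2,1]$, the following hold together with probability at least $1/6$:

1. The $\eta_j\ge3R$ contribute at least half of $\sum_j\eta_j$.
2. $\eta_{M/2+1}+\eta_M\le20$.

PROOF: After level $d$ there are $2^d$ pairs $(u,v)$ of adjacent values. The next level replaces each of them by $(u,g)$ and $(g,v)$, where $g=Uu+U'v$. We have

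$$Eg=\tfrac12(u+v),\qquad\operatorname{Var}g=\tfrac1{12}(u^2+v^2),\qquad Eg^2\le\tfrac7{12}(u^2+v^2).$$

Let $S_d$ and $Q_d$ be the sums of $u+v$ and of $u^2+v^2$ over the pairs. Then $2^{-d}S_d$ is a martingale, and $EQ_d\le(13/6)^dQ_0$. Hence

$$\operatorname{Var}(2^{-D}S_D)\le\sum_{d\ge0}4^{-d}EQ_d/12\le\tfrac2{11}S_0^2.$$

By Chebyshev's inequality, $\sum_j\eta_j\ge S_D/2\ge2^{D-2}$ with probability at least $3/11$.

Strict concavity, homogeneity and compactness give a constant $\zeta<1$ with

$$E\big[\sqrt{u+g}+\sqrt{g+v}\,\big]\le2\zeta\sqrt{u+v}.$$

Each $\eta_j<3R$ is at most $\sqrt{3R}\sqrt{u+v}$ for a pair containing it. The sum of these $\eta_j$ therefore has expectation at most $2\sqrt{6R}\,(2\zeta)^D=o(2^D)$. So (1) holds with probability at least $3/11-o(1)$. Since $E\eta_j\le1$, statement (2) fails with probability at most $1/10$. Q.E.D.

**5.5. Moves on the plateau.** Call a word of stage $r$ *generic* if it satisfies no accidental congruences, in the following sense:

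- (G1) If $j\le r$, $\omega\in\{0,1,2\}^{r+1}$ and $q_j\mid\sum\omega_iy_i$, then $\omega$ is a multiple of the indicator of $\{0,\dots,j\}$.
- (G2) If $j>r$, $\omega\in\{-2,\dots,2\}^{r+1}$ and $q_j\mid\sum\omega_iy_i$, then $\omega=0$.

A generic word is not free.

Let $x$ be a length scale, and put $\eta_j=y_j/x$ and $S=\sum\eta_j$. In sections 5.5 and 5.6, $D$ and the $\theta_j$ are fixed, then $N$ is taken large, and then $x$ is taken large depending on $N$. All estimates are uniform over generic words whose $\eta_j$ lie in a fixed compact subset of $(0,\infty)$. Constants in $O(\cdot)$ may depend on this set, on $D$ and on the $\theta_j$. The constants $C$ do not.

We single out two kinds of unmutated crossover children in $L$, both with a smooth junction.

- An *insertion*, at stage $r<M$, has its own parent cut in block $(r+1)^+$ and the partner cut in block $(r+1)^-$. It keeps all old blocks and gains block $r+1$ between these two.
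- A *recut*, at stage $M$, has both cuts in block $M$. It changes only $y_M$.

**5.5.1. Lemma.** Let the population be uniform with a generic word of stage $r$.

1. Let $r<M$ and $j=r+1$. An insertion occurs with probability
$$(1+o(1))\,s\chi(1-\mu)\,\frac{\eta_{j^-}\eta_{j^+}}{2S^2}\,\frac{\theta_{r+1}}N,$$
and its $\eta_j$ is asymptotically distributed as in line (7). A notable offspring of any other kind occurs with probability at most $C\theta_r/N$.
2. Let $r=M$. A recut multiplies $\eta_M$ by a factor that is asymptotically distributed as $U+U'$. A notable offspring of any other kind occurs with probability at most $C(\eta_0+\eta_{M/2+1})/(SN)$.
3. Insertions and recuts are generic with conditional probability $1-o(1)$.

PROOF: Cuts at block boundaries have probability $O(1/x)$ and are ignored. As $x\to\infty$, the scaled position of a cut within its block, its parity and its residues modulo the $q_j$ become independent and uniform. An insertion or recut needs a smooth junction, which has probability $1/2$, and the last congruence in line (5). This gives the stated rate and distributions.

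We turn to (3). The new length is asymptotically uniform modulo each prime other than the one in that last congruence. A combination involving it therefore vanishes with probability $O(1/N)$. A recut does not change any residue modulo $q_M$. For an insertion,

$$\sum_{i\le r+1}\omega_iy_i\equiv\sum_{i\le r}(\omega_i-\omega_{r+1})y_i\pmod{q_{r+1}},$$

and by (G2) this vanishes only for constant $\omega$. This proves (3).

It remains to bound the other notable offspring. By Lemma 5.3.2.1, those with first cut in the head have probability at most $C\eta_0/(SN)$. Every remaining one keeps its head, so it is of some stage $r'$, and its length is divisible by $q_{r'}$. Its number of blocks is determined by $z$, the block containing the first cut, and the parity of that cut. Lemma 5.3.1 therefore gives, for every $\bar r\le M$ and every block $j\ne0$,

$$P(\text{notable, first cut in block }j,\ r'\le\bar r)\le C\eta_j\theta_{\bar r}/(SN).\tag{8}$$

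We now classify the offspring with $r'\ge2$ and first cut outside the head, up to probability $O(N^{-2})$.

*Mutated offspring.* The inserted word has length at least $N^2$ with probability at most $\bar m/N^2$. Otherwise it cannot form a block of a stage word by itself, so the mutation cut determines the length of block $1$. The congruences $j=1,2$ in line (5) both involve this length. Given its block and parity, they confine the cut to one class modulo $q_1q_2$. By line (6), the rounding error is $O(1/x)$. This case has probability $O(N^{-2})$.

*Unmutated offspring.* The child consists of whole old blocks, each used at most twice, and of one or two new blocks. Fix the blocks and parities of both cuts, and let $j$ be the least number of a new block. Vary a cut that determines the length of this block. It must satisfy the congruences $j,\dots,r'$, which has probability $O(N^{-2})$ if $j<r'$.

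So we may assume that there is exactly one new block, with number $r'$. The congruences $1,\dots,r'-1$ then involve only old blocks. By (G2) we have $r'\le r+1$. The $j$-th congruence has $j+1$ terms, so by (G1) it involves exactly the old blocks $0,\dots,j$. Thus the child consists of the old blocks $0,\dots,r'-1$, with their old numbers, and one new block.

If $r'=r+1$, the child is an insertion. Together with line (8) for $\bar r=r$, this completes (1).

Let $r=M$. If $r'=M$, the child is a recut. If $r'<M$, then the blocks $r',\dots,M$ must be consecutive in the parent. Blocks $M-1$ and $M$ are separated by block $M/2$, so $r'\le M/2$. The consecutive stretch then contains block $M/2+1$, which follows the head, and block $M$, which precedes the last block. Hence $r'=2$, and the first cut lies in block $M/2+1$. A child of stage $1$ whose first cut is outside the head also has it in this block. Since $\theta_2=1$, line (8) with $\bar r=2$ completes (2). Q.E.D.

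A uniform population in $L$ is unchanged until a notable offspring occurs. An *episode* begins with that generation and ends when the population is next uniform.

**5.5.2. Lemma.** In the setting of Lemma 5.5.1, suppose that an episode begins with an insertion or a recut. With conditional probability $1-o(1)$ it contains no other notable offspring, except that the sibling of a recut may also be a recut. Which word survives is asymptotically independent of the new lengths. An insertion survives with probability at least $(2s)^{-s}$.

PROOF: The other pairs are independent of the given pair, and have notable offspring with probability $O(1/N)$. Hits have probability $O(1/x)$.

The unmutated sibling of an insertion has $r$ blocks. To lie in $L$, it needs a congruence modulo $q_1$ or $q_{r-1}$, in addition to the one modulo $q_{r+1}$. The unmutated sibling of a recut is a recut, up to probability $o(1)$. A mutated sibling needs either a congruence on the mutation cut, or a head that is divisible by $q$ before mutation. Each of these exceptional cases has conditional probability $O(1/N)$.

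The population then consists of at most three generic words. The proofs of Lemma 5.3.2.1 and line (8) show that each further generation has a notable offspring with probability $O(1/N)$. Each generation also makes the population uniform with probability at least $(2s)^{-s}$. So the episode ends without a further notable offspring with probability $1-o(1)$.

In the absence of notable offspring, an operator merely excludes its spot from selection. The competition among the words present is then a finite Markov chain that does not depend on their lengths. Q.E.D.

**5.6. Amplification.** It is essential that the probability in the next result does not depend on $R$.

**5.6.1. Proposition.** There is $\rho>0$, depending only on $s,\nu,\mu,\chi$, with the following property. For every $R\ge100$ one can choose $D$, the $\theta_j$, $N$ and $x_1$ such that the following holds. Start from a uniform population whose word has one block of length $x\ge x_1$, where $q\mid x$. Then with probability at least $\rho$, the value $H$ reaches $Rx$ before a reset occurs and before $H$ falls below $x/2$.

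PROOF: Choose $D$ by Lemma 5.4.1. Choose $A$ such that the cascade stays in $[1/A,A]$ with probability at least $0.99$, for all admissible $\eta_0,\eta_1$.

*Stages 1 and 2.* Initially, a notable offspring has probability at most $C/N$ per generation, by Lemma 5.3.2.1. With probability at least $1/(CN)$, the only operation is one crossover, one child has two blocks with $\eta_0,\eta_1\in[1/2,1]$ and $q\mid y_0+y_1$, and this child takes over. It is generic with conditional probability $1-o(1)$.

So the first episode reaches a generic word of stage $1$ with probability at least $1/C$. Since $\theta_1=\theta_2$, the next episode is a surviving insertion with probability at least $1/C$. In that case $\eta_2$ asymptotically has the distribution in line (7).

*Stages 3 to $M$.* Suppose that the $\eta_j$ lie in $[1/(2A),2A]$. By Lemma 5.5.1.1, an episode at stage $r$ fails to begin with an insertion with probability at most $C'\theta_r/\theta_{r+1}$, where $C'$ depends only on $A,D,s,\nu,\mu,\chi$. Up to probability $o(1)$, an insertion episode either advances the stage or restores the old word, and it advances with probability at least $(2s)^{-s}$.

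Choose the ratios $\theta_{r+1}/\theta_r$, $2\le r<M$, so large that the total probability of any other outcome is below $0.01$. The scaled block lengths can then be coupled to the cascade with error $o(1)$, outside an event of probability $0.03$.

Call a block *long* if $\eta_j\ge2R$. By Lemma 5.4.1, with conditional probability at least $1/8$ we reach a generic word of stage $M$ in which the long blocks contribute at least $S/3$, and $\eta_{M/2+1}+\eta_M\le21$.

*Transfer.* Suppose that only recuts have occurred since then, and that $\eta_M\le84$. The long blocks still contribute at least $S/5$, because their total is at least $200$. A *transfer* is a generation with one crossover and no mutation in which a child with the following properties takes over:

- its own parent is cut in the head;
- the partner is cut in the first half of a long block;
- the junction is smooth, and the new head length is divisible by $q$.

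This child is free and has head length at least $Rx$. A transfer has probability at least $1/(CSN)$ per generation. By Lemma 5.5.1.2, a notable offspring other than a recut has probability at most $C/(SN)$. Hence an episode that does not consist of recuts is a transfer with probability at least $1/C$.

Every episode is a transfer with probability bounded below independently of $N$ and $x$. So there is $J$, independent of $N$ and $x$, such that $J$ successive recut episodes with $\eta_M\le84$ have probability at most $1/8$.

In the limit, a recut episode leaves $\eta_M$ unchanged or multiplies it by $U+U'$, so $\eta_M$ is a martingale. During $J$ episodes it exceeds $84$ with probability at most $1/4+o(1)$. It falls below a suitable positive constant with probability at most $1/8$. Therefore, with probability at least $1/3$, an episode of another kind begins while all the estimates above apply. A transfer thus occurs with probability at least $1/C$.

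Along the route described, there is no reset and the head length is at least $x/2$. Hits have probability $o(1)$. The product of the probabilities above depends only on $s,\nu,\mu,\chi$. Q.E.D.

**5.7. Escape from the optimum.** We now prove Theorem 5.1.1.

*Step 1: the losses are small.* Let $0<\alpha\le1/2$, $H\ge2q$ and $H^{1-\alpha}\ge q/\alpha$. Lemma 5.3.2 gives

$$\begin{aligned}E\big((H/H')^\alpha-1\big)^+&=\int_1^H\alpha H^\alpha y^{-\alpha-1}P(H'\le y)\,dy\\&\le\frac C\ell\Big(\frac{2\alpha H}q+H^\alpha\Big)\le C_1\alpha\,P(\text{reset}).\end{aligned}\tag{9}$$

Here $C_1$ depends only on $s,\nu,\mu,\chi$. Choose $\alpha$ so small that $C_1\alpha<1$ and $(1-C_1\alpha)^{-1}\le1+\rho/4$. Put $R=\max(100,2^{1/\alpha})$, and fix $L$ by Proposition 5.6.1. Choose $x_0\ge x_1$ such that line (9) holds whenever $H\ge x_0$.

*Step 2: a supermartingale.* A *cycle* starts from a uniform one-block population in $L$ with $H=x\ge2x_0$. It ends at the first time $\sigma\le\infty$ at which a reset occurs or $H<x_0$. Put

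$$\Lambda_t=\prod_{\tau\le t\wedge\sigma}\max\big(1,(H_{\tau-1}/H_\tau)^\alpha\big).$$

Line (9) shows that $E\Lambda_t$ is finite and that

$$E\Lambda_t\le1+C_1\alpha\sum_{\tau\le t}E[\Lambda_{\tau-1};\sigma=\tau]\le1+C_1\alpha\,E\Lambda_t.$$

Hence $E\Lambda_\infty\le1+\rho/4$.

Let $W=(x/H_\sigma)^\alpha$ if $\sigma<\infty$, and $W=0$ otherwise. Always $W\le\Lambda_\infty$. On the event in Proposition 5.6.1, we have $W\le R^{-\alpha}\Lambda_\infty\le\Lambda_\infty-1/2$. Therefore $EW\le1-\rho/4$.

Run cycles for as long as they end with $H\ge2x_0$. The values of $H^{-\alpha}$ at their ends form a non-negative supermartingale. Some cycle thus ends with $H<2x_0$ with probability at most $(2x_0/x)^\alpha$, and every hit causes such an end. So there is a word $w^\circ\in L$ such that, from the uniform population with word $w^\circ$, no hit ever occurs with probability at least $1/2$.

*Step 3: there are only finitely many hits.* Call a generation a *return* if it ends in this uniform population. Mutation at the root of a shortest member shows that a return has conditional probability at least $\zeta/\ell_{t-1}$, for some $\zeta>0$.

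The population enters $L$ almost surely. Indeed, before it does, selection is uniform and crossover conserves the total size $T_t$. Hence $E[T_t;\text{not yet in }L]=O(t)$. On the event that it never enters $L$, Fatou's lemma gives $\liminf n^{-2}\sum_{t\le n}T_t<\infty$. The Cauchy–Schwarz inequality then shows that $\sum_{n/2<t\le n}1/\ell_t$ does not tend to $0$. So $\sum1/\ell_t=\infty$, and Lemma 2.2.1.2 forces a return, which is a contradiction.

Once the population is in $L$, a hit has conditional probability at most $C/\ell_{t-1}$, by Lemma 5.3.2. By Lemma 2.2.1, infinitely many hits would imply infinitely many returns. After each return, the conditional probability of a further hit is at most $1/2$. Lévy's zero-one law shows that the number of hits is almost surely finite.

*Step 4: the optimum.* Almost surely, only finitely many words of $Z$ ever occur. Since $Z$ is infinite, some $c^*\in Z$ occurs with probability less than $\varepsilon$. Give $c^*$ the fitness $3$, and leave all other values unchanged. The two runs coincide until $c^*$ occurs.

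Both $L$ and $\{c^*\}$ are regular. Hence one finite automaton, reading from the leaf to the root, recognizes both. Interpret $\mathtt e$ as its initial state and $\mathtt a,\mathtt b$ as its transition maps. This is a finite problem with three fitness values.

On the event of failure, the population eventually lies in $L$. Mutation creates $c^*$ in each generation with conditional probability at least a constant times $1/\ell_{t-1}$. So Lemma 2.2.1.2 gives $\sum1/\ell_t<\infty$ on this event. Q.E.D.

## 6. CONCLUSION

For genetic programming without a size limit, elitism and a mutation operator that can generate every program do not guarantee convergence. Subtree crossover can make programs grow fast enough to freeze the root. This can happen even when the problem has finitely many behaviors and the fitness no longer changes. For scaled systems that eventually retain their best creature, annealing crossover faster than $1/t$ restores convergence for all fitness functions under the power-law schedules of Corollary 4.3.1, and annealing it more slowly does not.

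Several questions remain open. The problem in Theorem 5.1.1 is constructed for the purpose, has a very large value domain, and uses unary function symbols. It does not decide convergence on the usual Boolean benchmarks. In section 4, the critical exponent for non-unary alphabets is only shown to lie between $\gamma^-$ and $\gamma^+$, and the critical line itself is not treated.
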